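# The entanglement cost of sample-optimal fermionic shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** West *et al.* recently improved the sample-complexity bound for matchgate shadows of a bounded observable of Majorana degree $2k$ on $n$ modes from $\mathcal O(n^{2k})$ to $\mathcal O(n^k)$. We determine how much of this saving any protocol can keep when its measurements have limited entanglement. We take $k$ fixed, use the Jordan–Wigner encoding, and measure single copies before the observable is named. Suppose that the qubits are split into a fixed number $r\ge2$ of equal consecutive modules, which communicate classically and each use at most $E\le n$ Bell pairs per shot. Then the optimal number of shots at fixed precision is $\Theta(n^{k+j}/(1+E)^j)$, where $j=\min\{k,\lfloor r/2\rfloor\}$. On a line, or a row-ordered square lattice, of side $L$, the optimum for depth-$D$ circuits with ancillas and feed-forward is $\Theta((nL/D)^k)$, for $D$ between a constant and $L$. The lower bounds come from an inequality, sharp up to a constant, which controls the correlations of anticommuting observables by Schmidt ranks alone.

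## I. Introduction

Classical shadows [1] let one measure a quantum state first and decide afterwards what to ask of it. For fermions, the standard choice is the matchgate protocol [2, 3]. West *et al.* [4] showed that it predicts any observable $O$ of Majorana degree $2k$ from $\mathcal O(n^k\|O\|_\infty^2)$ shots, where the general-purpose bound had been $\mathcal O(n^{2k}\|O\|_\infty^2)$. No single-copy protocol has a smaller exponent [5, 6].

This performance is demanding on hardware, because a random Gaussian basis state carries of order $n$ ebits between the two halves of the system. Ref. [4] discusses circuit depth and shot count as two separate obstacles, and points to all-to-all connected processors, on which matchgate 3-designs have logarithmic depth [7]. Other machines consist of weakly linked modules or of nearest-neighbour lattices. Could a cleverer measurement give them the same saving?

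Earlier work leaves this open. On a line, matchgate designs need linear depth [8, 9], even with non-Gaussian gates and ancillas [10], but a good measurement need not come from a design. Particular economical schemes have been analysed, including single-qubit and pairwise Pauli measurements [11], shallow matchgate circuits [12], GHZ measurements [13], and a square-lattice scheme of depth $\mathcal O(\sqrt n)$ for $k\le2$ [14]. The general lower bound rests on the fact that the squared expectation values of the degree-$2k$ monomials sum to $\mathcal O(n^k)$ in every state [15, 16], and this takes no account of the hardware. Light cones are of little use once ancillas are allowed, since teleportation then permits long-range entangled measurements in constant depth.

In this work we show that the saving must be paid for in entanglement, and we find the exchange rate. For monomials with one Majorana in each of $2k$ intervals, we replace the $\mathcal O(n^k)$ above by $\mathcal O((1+E)^k)$, where $2^E$ bounds the Schmidt rank of each interval (Theorem 1). This gives matching upper and lower bounds for modular processors (Theorem 2) and for dynamic circuits in one and two dimensions (Theorem 3). For single-copy shadows in the Jordan–Wigner encoding, the older exponent $2k$ is therefore optimal on a line at constant depth, even with feed-forward. The exponent $k$ requires depth proportional to the side of the lattice.

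## II. Preliminaries

We use the Jordan–Wigner Majoranas
$$\gamma_{2x-1}=Z_1\cdots Z_{x-1}X_x,\qquad \gamma_{2x}=Z_1\cdots Z_{x-1}Y_x .$$
For $S\subseteq[2n]$, let $\Gamma_S$ be a Hermitian Pauli string proportional to $\prod_{a\in S}\gamma_a$, and let $\mathcal L_{2k}$ be the real span of the $\Gamma_S$ with $|S|=2k$. More generally, a *Clifford system* is a finite family of Hermitian operators with $\{\gamma_a,\gamma_b\}=2\delta_{ab}$. All Hilbert spaces are finite dimensional. The bound of Ref. [4], for $O\in\mathcal L_{2k}$ and $k\le n/2$, is
$$\operatorname{Var}[\hat o]\le \frac{3}{2a_{n,k}}\|O\|_\infty^2,\qquad a_{n,k}^{-1}=\binom{2n}{2k}\Big/\binom nk=\Theta(n^k).\tag{1}$$

A *shadow protocol* measures $\mathsf S$ copies of an unknown state $\rho$, one at a time. Each measurement has finitely many outcomes and may depend on earlier ones, but only classical information survives between shots. The protocol is then given some $O\in\mathcal L_{2k}$ with $\|O\|_\infty\le1$. For every $\rho$ and $O$, it must return $\operatorname{Tr}(O\rho)$ to within $\varepsilon$ with probability at least $2/3$. We assume $0<\varepsilon\le1/6$. Implicit constants may depend on $k$, the number of modules and the lattice dimension, and $n$ is taken large compared with these.

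Our lower bounds use only the observables $\Gamma_S$, through the following standard reduction [6, 17], which we prove in Appendix B.

**Lemma 1.** *Let $\mathcal F$ be a family of $2k$-subsets of $[2n]$. Suppose that every POVM element used by a shadow protocol is a nonnegative combination of projectors onto unit vectors $\psi$ with*
$$\sum_{S\in\mathcal F}\langle\psi|\Gamma_S|\psi\rangle^2\le\Sigma .$$
*Then $\mathsf S\ge 2|\mathcal F|/(81\varepsilon^2\Sigma)$. Moreover, for any fixed such POVM, some $\Gamma_S$ has no unbiased single-shot estimator with variance below $|\mathcal F|/\Sigma$ in the maximally mixed state.*

We will always choose disjoint intervals of qubits $A_1,\dots,A_{2k}$, numbered from left to right, and let $\mathcal F$ consist of the sets $S=\{a_1,\dots,a_{2k}\}$ with $a_i$ on a site of $A_i$. Thus $|\mathcal F|=\prod_i2|A_i|$.

Let $\bar\gamma_a$ be the Jordan–Wigner Majoranas of $A_i$ on its own, and $Z_{A_i}$ its parity. The $2k-i$ Majoranas of $S$ to the right of $A_i$ each act on it as $Z_{A_i}$, and those to the left act trivially. Hence
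$$\Gamma_S=\pm\,\gamma^{(1)}_{a_1}\otimes\cdots\otimes\gamma^{(2k)}_{a_{2k}}\otimes W,\tag{2}$$
where $\gamma^{(i)}_a=\bar\gamma_a$ for even $i$ and $\gamma_a^{(i)}=\mathrm i\bar\gamma_aZ_{A_i}$ for odd $i$. Each $\gamma^{(i)}$ is a Clifford system. The operator $W$ is a $Z$-string on the remaining qubits that does not depend on $S$.

## III. Results

Our main technical result bounds $\Sigma$ with no reference to the number of Majoranas.

**Theorem 1.** *Let $\psi$ be a unit vector in $\mathcal A_1\otimes\cdots\otimes\mathcal A_{2k}\otimes\mathcal R$ whose marginal on $\mathcal A_i$ has rank at most $2^{E_i}$, with the factors numbered so that $E_1\ge\dots\ge E_{2k}\ge0$. Let $\gamma^{(i)}$ be a Clifford system of any size on $\mathcal A_i$, and let $W$ be a Hermitian contraction on $\mathcal R$. Then*
$$\sum_{a_1,\dots,a_{2k}}\big\langle\psi\big|\gamma^{(1)}_{a_1}\otimes\cdots\otimes\gamma^{(2k)}_{a_{2k}}\otimes W\big|\psi\big\rangle^2\le C_{2k}\prod_{l=1}^k(1+E_{2l}),\tag{3}$$
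*where $C_2=3$, $C_4=39$ and $C_{2k}\le4^k(2k)!$. For every choice of integers $E_i$, there is an example whose left-hand side equals $\prod_l(1+2E_{2l})$.*

No Gaussian or stabiliser structure is assumed of $\psi$. The main ingredient is a Khintchine-type inequality.

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_N$ be a Clifford system on $\mathcal A$, and $T_1,\dots,T_N$ operators on $\mathcal B$. Put $H=\sum_a\gamma_a\otimes T_a$ and $v=\sum_a\|T_a\|_\infty^2$.*

*(i) If the $T_a$ are Hermitian, then $\langle\cosh\theta H\rangle\le e^{\theta^2v}$ in every product state, for all real $\theta$.*

*(ii) For arbitrary $T_a$, every unit vector $\psi$ of Schmidt rank at most $2^E$ satisfies $\|H\psi\|^2\le3(1+E)v$.*

Some restriction on $\psi$ is needed, since $T_a=\gamma_a$ gives $\|H\|_\infty^2=Nv$. Fermionic Khintchine inequalities are known for tracial and quasi-free states (see Ref. [18]), where Wick's theorem applies. Here the state of the Majoranas is arbitrary. We sketch the argument below, and give it in full in Appendices A and B.

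*Proof of Theorem 1 (sketch).* Reversing the order of products preserves the norm of a polynomial in the $\gamma_a$. On even polynomials, reversal has a second description: substitute $\gamma_a\mapsto\mathrm i\gamma_a+\sqrt2\eta_a$, with fresh Majoranas $\eta_a$, and then trace these out. The substitution turns the contribution of the $\gamma_a$ to $e^{\theta H}$ into a unitary evolution. All growth then comes from the $\eta_a$, which are maximally mixed and can be bounded by independent random signs. This yields Lemma 2.

Applying the lemma to each factor in turn would give $(1+E)^{2k-1}$. To reach the exponent $k$, we apply it only when the number of remaining factors is even. When that number is odd, the top-degree part of the square of a multilinear form cancels, and one factor can be removed at constant cost. ∎

Now consider a *modular processor*. The chain is cut into $r$ consecutive blocks of $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$ qubits, one per module. Ancillas, operations within a module and classical communication are free. In each shot, each module may take part in at most $E$ Bell pairs.

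**Theorem 2.** *Fix $k\ge1$ and $r\ge2$, and let $j=\min\{k,\lfloor r/2\rfloor\}$. For $0\le E\le n$, the least number of shots of a shadow protocol on this processor is*
$$\Theta\!\left(\frac{n^k}{\varepsilon^2}\Big(\frac n{1+E}\Big)^{j}\right).\tag{4}$$
*It is attained by a nonadaptive protocol whose unbiased estimators satisfy $\operatorname{Var}[\hat o]=\mathcal O\big(n^{k+j}(1+E)^{-j}\|O\|_\infty^2\big)$ for every $O\in\mathcal L_{2k}$ and every state.*

*Proof (sketch).* Local operations and classical communication cannot raise Schmidt rank, so the lower bound follows from Theorem 1 and Lemma 1. For the upper bound, we measure the bilinears of a random partial matching of the Majoranas in which few pairs join different modules. We choose the matchings to be translations in $\mathbb F_2^b$, so that Parseval's identity bounds the variance by the operator norm. Details are in Appendices B and C. ∎

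Thus even two modules need $\Omega(n)$ Bell pairs per shot to match the scaling of Eq. (1).

To give some numbers, take $n=100$, $k=1$ and two modules. Lemma 1 and Theorem 1 force a variance of at least $10^4/(3(1+E))$ for some monomial. Matchgate shadows achieve $a_{100,1}^{-1}=199$, so matching them takes $E\ge16$. For $n=1000$, $k=2$, four modules and $E=2$, some monomial has variance at least $500^4/(39\cdot 9)\approx1.8\times10^8$. The matchgate value is $a_{1000,2}^{-1}\approx1.3\times10^6$.

## IV. Application to dynamic circuits

Place the qubits on the lattice $[L]^d$, so that $n=L^d$. We assume that the Jordan–Wigner order runs through the hyperplanes $x_1=1,2,\dots,L$ in turn. This covers the natural order on a line and the usual snake on a square.

A *dynamic circuit* may keep any number of ancillas at each site, measure them at any time, and let each operation depend on all earlier outcomes. Different sites interact only through two-qubit gates along lattice edges. For the lower bound, all that we need from "depth $D$" is that each edge carries at most $D$ such gates per shot.

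**Theorem 3.** *Fix $k$ and $d$. With this ordering, every shadow protocol whose shots are dynamic circuits of depth $D\ge1$ requires*
$$\mathsf S=\Omega\!\left(\frac1{\varepsilon^2}\Big(\frac{nL}{D}\Big)^k\right).\tag{5}$$
*For $d\in\{1,2\}$, there is a constant $D_k$ such that this is attained whenever $D_k\le D\le L$. The attaining circuits are Clifford, use $\mathcal O(D)$ ancillas per site and no feed-forward, and give unbiased estimators with $\operatorname{Var}[\hat o]=\mathcal O((nL/D)^k\|O\|_\infty^2)$ for all $O\in\mathcal L_{2k}$.*

At a sufficiently large constant depth, the optimal shot count is therefore $\Theta(n^{2k})$ on a line and $\Theta(n^{3k/2})$ on a square. The depth $\mathcal O(\sqrt n)$ of Ref. [14] cannot be reduced by more than a constant factor without losing the optimal shot count.

Theorem 1 also applies directly to the selective GHZ shadows of Ref. [13], whose basis states have Schmidt rank at most two. They need $\Omega(n^{2k})$ shots for our task, however the GHZ subsets are distributed.

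## V. Discussion

The bounds $n^{2k}$ and $n^k$ compared in Ref. [4] are the two ends of a tight trade-off between shots and entanglement. In one and two dimensions, and over the range of Theorem 3, neither feed-forward nor non-Clifford gates improve it by more than a constant factor.

Several restrictions matter. The observable is named after the measurement; a known local Hamiltonian, such as the Hubbard model, can be measured much more cheaply. We do not treat joint measurements on several copies, or other fermion-to-qubit encodings. The entanglement budget applies to each shot, and cannot be saved up over many shots. Finally, we have not optimised the dependence on $k$, and for $d\ge3$ we prove only the lower bound.

## Appendix A: Some Clifford algebra

Here we prove Lemma 2. The link between transposition and $\gamma\mapsto\mathrm i\gamma$ is familiar from the fermionic partial transpose [19]. We combine it with auxiliary Majoranas that restore the anticommutation relations.

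*Proof of (i).* Let $\mathcal C_N$ be the complex Clifford algebra on $N$ Hermitian generators. It is a finite-dimensional $C^*$-algebra, with the ordered monomials $\gamma_U$, $U\subseteq[N]$, as a basis. Every Clifford system is a $*$-representation of $\mathcal C_N$, and such representations are contractive. We may therefore regard $H$ as an element of $\mathcal C_N\otimes\operatorname{End}\mathcal B$. It suffices to show that, for every unit vector $x\in\mathcal B$, the element
$$F=\langle x|\cosh(\theta H)|x\rangle\in\mathcal C_N$$
has norm at most $e^{\theta^2v}$. Note that $F$ is Hermitian and contains only even monomials.

Let $F^{\rm rev}$ be obtained by reversing each monomial. Reversal is a linear anti-automorphism that commutes with the adjoint. It preserves spectra and Hermiticity, so $\|F^{\rm rev}\|_\infty=\|F\|_\infty$. For even $|U|$, it multiplies $\gamma_U$ by $(-1)^{|U|(|U|-1)/2}=\mathrm i^{|U|}$.

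Adjoin generators $\eta_1,\dots,\eta_N$ to form $\mathcal C_{2N}$, and put
$$\tilde\gamma_a=\mathrm i\gamma_a+\sqrt2\,\eta_a .$$
Since $\{\tilde\gamma_a,\tilde\gamma_b\}=2(-1+2)\delta_{ab}=2\delta_{ab}$, the map $\gamma_a\mapsto\tilde\gamma_a$ extends to an algebra homomorphism $\Phi$.

Let $\Delta$ be the average of the $*$-automorphisms that fix the $\gamma_a$ and independently flip the signs of the $\eta_a$. It is completely contractive, and it deletes every basis monomial containing an $\eta_a$. Thus $\Delta\Phi(\gamma_U)=\mathrm i^{|U|}\gamma_U$. Writing $H'=\sum_a\eta_a\otimes T_a$, we obtain
$$F^{\rm rev}=\Delta\Phi(F)=\big\langle x\big|\,\Delta\cosh\!\big(\theta(\mathrm iH+\sqrt2H')\big)\big|x\big\rangle .\tag{A1}$$

The Dyson series reads
$$e^{\theta(\mathrm iH+\sqrt2H')}=\sum_{m\ge0}(\sqrt2\theta)^m\int V_0H'V_1\cdots H'V_m\,ds,\qquad V_l=e^{\mathrm is_l\theta H}.$$
The integral is over the simplex $s_l\ge0$, $\sum_ls_l=1$, which has volume $1/m!$. The $V_l$ are unitary and are fixed by the sign flips.

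Expand each $H'$, and consider the term containing $\eta_{a_1},\dots,\eta_{a_m}$. It is annihilated by $\Delta$ unless every index occurs an even number of times, and in any case its norm is at most $\prod_l\|T_{a_l}\|_\infty$. With independent uniform signs $\xi_a$, this gives
$$\|\Delta(V_0H'V_1\cdots H'V_m)\|_\infty\le\mathbb E\Big(\sum_a\xi_a\|T_a\|_\infty\Big)^m .$$
Summing over $m$, we find
$$\big\|\Delta e^{\theta(\mathrm iH+\sqrt2H')}\big\|_\infty\le\prod_a\cosh\big(\sqrt2\,\theta\|T_a\|_\infty\big)\le e^{\theta^2v}.$$
The same holds for $-\theta$, and Eq. (A1) finishes the proof. ∎

*Proof of (ii).* Add a qubit to $\mathcal B$. Replace $T_a$ by $T_a\otimes|1\rangle\langle0|+T_a^\dagger\otimes|0\rangle\langle1|$, and $\psi$ by $\psi\otimes|0\rangle$. This leaves $v$, $\|H\psi\|$ and the Schmidt rank unchanged, so we may assume that the $T_a$ are Hermitian. We may also assume $v>0$.

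Write $\psi=\sum_l\sqrt{p_l}\,\phi_l\otimes x_l$ in Schmidt form, so that $(\sum_l\sqrt{p_l})^2\le2^E$. The triangle inequality for $\|(\cosh\theta H)^{1/2}\psi\|$, together with (i), gives
$$\langle\psi|\cosh\theta H|\psi\rangle\le2^Ee^{\theta^2v}.$$
Put $y=\|H\psi\|$. The function $u\mapsto\cosh(\theta\sqrt u)$ is convex on $[0,\infty)$, so Jensen's inequality gives
$$\tfrac12e^{\theta y}\le\cosh\theta y\le2^Ee^{\theta^2v}.$$
Taking $\theta=y/2v$, we conclude that $y^2\le4\ln2\,(1+E)v\le3(1+E)v$. ∎

## Appendix B: Proof of the lower bounds

*Proof of Theorem 1.* Consider any number $q\ge0$ of factors. Let $P_i$ be a projector on $\mathcal A_i$ of rank at most $2^{E_i}$, with $E_1\ge\dots\ge E_q\ge0$, and set $P=\bigotimes_iP_i$. For a real tensor $c$, put
$$B=\sum_{a_1,\dots,a_q}c_{a_1\cdots a_q}\,\gamma^{(1)}_{a_1}\otimes\cdots\otimes\gamma^{(q)}_{a_q}.$$
We prove by induction on $q$ that
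$$\|BP\|_\infty^2\le C_q\,w_q\,\|c\|_2^2,\qquad w_q=\prod_{l=1}^{\lfloor q/2\rfloor}(1+E_{2l}).\tag{B1}$$
The case $q=0$ holds with $C_0=1$.

*Even $q$.* Write $B=\sum_aB_a\otimes\gamma_a^{(q)}$, and let $T_a=B_a\bigotimes_{i<q}P_i$. By induction,
$$\sum_a\|T_a\|_\infty^2\le C_{q-1}w_{q-1}\|c\|_2^2 .$$
A unit vector in the range of $P$ has Schmidt rank at most $2^{E_q}$ between $\mathcal A_q$ and the other factors, and $B$ acts on it as $\sum_aT_a\otimes\gamma_a^{(q)}$. Lemma 2(ii) gives Eq. (B1) with $C_q=3C_{q-1}$.

*Odd $q$.* We use the fact that anticommutators of odd operators lose degree. This idea underlies the estimates of Christiansen [20] and Visconti [21] for states of fixed particle number.

For $I\subseteq[q]$, let $B_{a_I}$ be the form on the remaining factors obtained by freezing the indices of $c$ in $I$ to the values $a_I$. Put $\Lambda_I=\sum_{a_I}B_{a_I}^2\ge0$. Substituting $\gamma_a\gamma_b=2\delta_{ab}-\gamma_b\gamma_a$ in every tensor factor of $B^2$ gives
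$$B^2=\sum_{I\subseteq[q]}2^{|I|}(-1)^{q-|I|}\Lambda_I .$$
The term $I=\emptyset$ equals $-B^2$. Move it to the left and drop the other negative terms, to get
$$B^2\le\sum_{|I|\ \rm odd}2^{|I|-1}\Lambda_I .$$
Deleting entries from the sorted list of the $E_i$ cannot increase the product in Eq. (B1). By induction, therefore,
$$\|P\Lambda_IP\|_\infty\le\sum_{a_I}\|B_{a_I}P\|_\infty^2\le C_{q-|I|}w_q\|c\|_2^2 .$$
So Eq. (B1) holds with
$$C_q=\sum_{s\ \rm odd}\binom qs2^{s-1}C_{q-s}.$$

These recursions give $C_1=1$, $C_2=3$, $C_3=13$ and $C_4=39$. They also give $C_q\le2^qq!$ by induction, since $3\le2q$ for even $q\ge2$ and $\frac12\sum_{s\ \rm odd}1/s!<1$.

Now let $q=2k$, let $P_i$ project onto the support of the $i$th marginal of $\psi$, and let $c$ be the tensor of expectation values in Eq. (3). Then
$$\|c\|_2^2=\langle\psi|B\otimes W|\psi\rangle\le\|BP\|_\infty\le\sqrt{C_{2k}w_{2k}}\,\|c\|_2,$$
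which is Eq. (3).

For the example, let $\mathcal A_{2l-1}$ and $\mathcal A_{2l}$ each consist of $E_{2l}$ qubits, in the standard maximally entangled state, and let $\mathcal R$ be trivial. The Majoranas and the parity of $\mathcal A_{2l}$ form a Clifford system of size $2E_{2l}+1$. Use its transpose on $\mathcal A_{2l-1}$. Then $\langle\gamma_a^{\mathsf T}\otimes\gamma_b\rangle=\delta_{ab}$, and the sum factorises as $\prod_l(1+2E_{2l})$. ∎

*Proof of Lemma 1.* Let $\rho_0=2^{-n}\mathbb 1$ and $\rho_S=2^{-n}(\mathbb 1+3\varepsilon\Gamma_S)$. For a POVM element $M\neq0$, put $m_S=\operatorname{Tr}(M\Gamma_S)/\operatorname{Tr}M$. The likelihood ratio of this outcome is $1+3\varepsilon m_S$. Under $\rho_0$ the mean of $m_S$ is zero, and by convexity $\sum_{S\in\mathcal F}m_S^2\le\Sigma$.

Let $\mathbb P_0$ and $\mathbb P_S$ be the laws of the full measurement record. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, the chain rule for relative entropy gives
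$$\sum_{S\in\mathcal F}\mathrm{KL}(\mathbb P_0\|\mathbb P_S)\le9\varepsilon^2\,\mathsf S\,\Sigma .$$
An $\varepsilon$-accurate estimate of $\Gamma_S$ distinguishes $\rho_0$ from $\rho_S$. The two laws thus have total variation distance at least $1/3$, and by Pinsker's inequality each summand is at least $2/9$. This proves the first claim.

For the second, an unbiased estimator $\hat o$ of $\Gamma_S$ has $\mathbb E_0[\hat o]=0$ and $\mathbb E_0[\hat o\,m_S]=1$. By Cauchy–Schwarz, its variance is at least $1/\mathbb E_0[m_S^2]$. Some $S$ has $\mathbb E_0[m_S^2]\le\Sigma/|\mathcal F|$. ∎

*Proof of the lower bounds in Theorems 2 and 3.* Fix all random choices and outcomes within one shot, together with a Kraus operator for each local operation. The resulting overall Kraus operator $K$ is a product of local operators, Bell pair preparations and two-qubit gates.

A Bell pair is a sum of two product terms, and a gate is a sum of at most four. If $e$ Bell pairs and $g$ gates cross the boundary of a region, then $K$ is a sum of at most $2^{e+2g}$ product operators across that boundary. Now write
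$$K^\dagger K=\sum_zK^\dagger|z\rangle\langle z|K,$$
with $z$ ranging over a basis that is a product over all modules or sites. Each vector $K^\dagger|z\rangle$ has Schmidt rank at most $2^{e+2g}$ across the boundary, and this holds for all regions at once. Every POVM element is a nonnegative combination of such terms. By Eq. (2), Theorem 1 therefore supplies a value of $\Sigma$ for Lemma 1.

For Theorem 2, take the first $2j-1$ modules as intervals, and cut module $2j$ into $2k-2j+1$ further intervals of nearly equal length. Then $|\mathcal F|=\Theta(n^{2k})$. We may take $E_i=E$ for the former intervals and $E_i=n$ for the latter. In the sorted list, $k-j$ of the even positions hold $n$ and the other $j$ hold $E$. Hence
$$\Sigma= C_{2k}(1+n)^{k-j}(1+E)^j$$
is admissible, which gives the lower bound in Eq. (4).

For Theorem 3, take $2k$ slabs, each made of $\lfloor L/2k\rfloor$ consecutive hyperplanes. These are Jordan–Wigner intervals, and again $|\mathcal F|=\Theta(n^{2k})$. At most $2L^{d-1}$ edges leave each slab, so we may take $E_i=4DL^{d-1}$. Then $\Sigma=\mathcal O((Dn/L)^k)$, which gives Eq. (5). ∎

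## Appendix C: The matching protocols

We first describe a general estimator, and then implement it on each architecture.

Label the Majoranas by distinct elements of $\mathbb F_2^b$. As in colour coding [22], draw disjoint random classes $K_1,\dots,K_{2k}\subseteq[2n]$. We require that every $2k$-set be a *transversal*, with one element in each class, with the same probability $p$. For each *couple* $(K_{2l-1},K_{2l})$, choose a coordinate projection $\pi_l:\mathbb F_2^b\to\mathbb F_2^{f_l}$, which may depend on this draw.

Next draw $t_l\in\mathbb F_2^b$ and $u_l\in\mathbb F_2^{f_l}$ uniformly, for $l=1,\dots,k$. Measure every bilinear $\mathrm i\gamma_x\gamma_y$ for which, for some $l$,
$$x\in K_{2l-1},\qquad y\in K_{2l},\qquad x+y=t_l,\qquad\pi_l(x)=u_l .$$
These pairs are disjoint, so the bilinears commute. None of this depends on the observable.

Given $O=\sum_Sc_S\Gamma_S\in\mathcal L_{2k}$, let $O_{t,u}$ be the part of $O$ on transversals that are unions of measured pairs. The outcomes determine its value. Let $\hat o$ be that value multiplied by $Q/p$, where $Q=2^{kb+\sum_lf_l}$ is the number of choices of $(t,u)$.

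**Lemma 3.** *The estimator $\hat o$ is unbiased, and $\mathbb E[\hat o^2]\le p^{-2}(\max Q)\|O\|_\infty^2$ in every state.*

*Proof.* Given the classes, each transversal occurs in exactly one $O_{t,u}$. Averaging over $(t,u)$ and then over the classes gives $\mathbb E[\hat o]=\operatorname{Tr}(O\rho)$. Similarly,
$$\mathbb E[\hat o^2]=p^{-2}\,\mathbb E\Big[Q\sum_{t,u}\operatorname{Tr}(\rho\,O_{t,u}^2)\Big].$$
It remains to show that $\sum_{t,u}O_{t,u}^2\le\|O\|_\infty^2$.

Let $G=\mathbb F_2^{2k}\times\prod_l(\mathbb F_2^b\times\mathbb F_2^{f_l})$, and define $g:[2n]\to G$ as follows. The first component of $g(x)$ is the indicator vector of the class of $x$. The component for couple $l$ is $(x,\pi_l(x))$ if $x\in K_{2l-1}$, is $(x,0)$ if $x\in K_{2l}$, and is zero otherwise.

For $z\in G$, let $O_z$ be the part of $O$ on the sets with $\sum_{x\in S}g(x)=z$. A $2k$-set is a transversal exactly when the first component of this sum is all ones. So the $O_{t,u}$ are distinct members of the family $(O_z)$.

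For $s\in G$, the operator $O^{(s)}=\sum_z(-1)^{s\cdot z}O_z$ arises from $O$ by the sign changes $\gamma_x\mapsto(-1)^{s\cdot g(x)}\gamma_x$. These are implemented by a unitary, so $\|O^{(s)}\|_\infty=\|O\|_\infty$. By orthogonality of characters,
$$\sum_zO_z^2=\mathbb E_s\big[(O^{(s)})^2\big]\le\|O\|_\infty^2 .\qquad∎$$

In both proofs below, Chebyshev's inequality converts the variance bound into the stated number of shots.

*Proof of the upper bound in Theorem 2.* Take $2n\le2^b<4n$. Independently and uniformly, give each Majorana one of $2k$ colours, and give each colour a home module. The class of a colour consists of the Majoranas of that colour in its home. Then $p=(2k)!/(2kr)^{2k}$.

Number the classes so that as many couples as possible have a common home. At most one class per module is left over, so at most $j$ couples are *split* between modules. For an unsplit couple take $f_l=0$; its bilinears are supported within one module and cost nothing. For a split couple take $f_l=b-h$, so that it contributes at most $2^h$ bilinears. Then
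$$Q\le(4n)^{k+j}2^{-jh}.$$

Suppose that $E\ge2j$, and take the largest $h$ with $2j\,2^h\le E$. To measure a split bilinear, prepare a probe qubit in $|+\rangle$ and teleport it through the modules in order. In each module, apply the local factor of the Pauli string controlled on the probe. Finally, measure the probe in the $X$ basis. This is a projective measurement of the bilinear, and it uses at most two Bell pairs per module. The total is within the budget, and $2^h>E/4j$.

Suppose instead that $E<2j$, and take $h=0$. Each split couple then has at most one pair, and every term of $O_{t,u}$ contains all of these pairs. Only the product of the split bilinears is needed. This is a single Pauli string, and its factor in each module commutes with that module's other bilinears. Each module can therefore measure its own factor, with no entanglement at all.

In both cases $2^h=\Omega(1+E)$, and Lemma 3 gives the stated variance. ∎

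*Proof of the upper bound in Theorem 3.* View the lattice as $L^{d-1}$ rows of length $L$, each of which is a Jordan–Wigner interval. Let the classes come from a uniformly random colouring, so that $p=(2k)!/(2k)^{2k}$.

Label each Majorana by its row and its place in that row, using $\mathbb F_2^{b_1}\times\mathbb F_2^{b_2}$ with $2^{b_1}<2L^{d-1}$ and $2^{b_2}<4L$. Let every $\pi_l$ extract the first $b_2-h$ bits of the place. Then
$$Q\le(32\,nL/2^h)^k .$$
For a measured pair, both $\pi_l(x)=u_l$ and $\pi_l(y)=u_l+\pi_l(t_l)$ are fixed. Each row therefore contains at most $w=2k\,2^h$ endpoints of measured pairs. We show that all of these bilinears can be measured in depth $\mathcal O(w)$.

Fix an order of the bilinears, and give each a probe qubit in $|+\rangle$. Distribute the probes among the columns, with at most $w$ per column, and move them down through the rows. In each row, apply each bilinear's factor on that row, controlled on its probe, in the fixed order. Controlled operations in different rows commute. The net effect is therefore to apply each whole bilinear, up to a known sign, controlled on its probe. Measuring the probes in the $X$ basis completes the measurement.

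Consider one row. A bilinear with no endpoint there acts on it as the identity or as the row parity. The ordered list thus breaks into at most $w$ exceptional bilinears and at most $w+1$ runs between them. Each of these pieces amounts to one Pauli string, controlled on the parity of some of the probes.

A messenger qubit implements such a piece in three passes along the row. It first collects the parity of those probes, then applies the controlled Paulis, and finally uncomputes the parity. Altogether we have a Clifford circuit with $\mathcal O(w)$ gates at each site, in which qubits cross each edge $\mathcal O(w)$ times.

Replace each crossing by teleportation through a Bell pair prepared at the start, and omit the Pauli corrections [23]. Because the circuit is Clifford, the omitted corrections only flip the final outcomes in a known way. After the Bell pairs are prepared, each site runs its $\mathcal O(w)$ operations independently of the others. The depth is thus at most $Cw$ for an absolute constant $C\geq1$, even when on-site gates are counted, and each site needs $\mathcal O(w)$ ancillas.

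Set $D_k=2kC$, and take the largest $h$ with $D_k2^h\le D$. The condition $D\le L$ ensures that $h\le b_2$. Then $2^h=\Omega(D)$, and Lemma 3 gives $\operatorname{Var}[\hat o]=\mathcal O((nL/D)^k\|O\|_\infty^2)$. ∎
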